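# A graph criterion for the convergence of proximal and viscosity schemes in Hadamard spaces without a common solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which iteration schemes built from resolvents of monotone bifunctions, nonexpansive mappings and geodesic convex combinations converge in every Hadamard space, assuming a stationary state but no common solution. A scheme is a finite, strongly connected, time-independent network of these operations, with arbitrary delays and independently chosen operators. It converges for all weights if and only if the delays of certain cycles have greatest common divisor one. These are the cycles that avoid the merely nonexpansive steps and can be cut off from the operators by two nodes. In that case the iterates Δ-converge and the associated viscosity iteration converges strongly. Otherwise, for all weights outside a proper algebraic set, the scheme has a nonconstant periodic orbit on a smooth four-dimensional Hadamard manifold, with metric projections as resolvents. As a consequence, a scheme with at most two operator evaluations per step converges in all Hadamard spaces exactly when it does in the Euclidean plane.

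## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hadamard space $X$, and let $f:C\times C\to\mathbb R$. The equilibrium problem is to

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in C.\tag{1.1}$$

Minimization, variational inequality and feasibility problems all take this form. For monotone $f$, the basic method is the proximal point algorithm [16], which iterates the resolvent $J^f_\lambda$. It was carried over to Hadamard spaces by Bačák [2] for convex functions, and by Khatibzadeh and Mohebbi [10] and Kumam and Chaipunya [12] for bifunctions.

To treat several problems at once, one composes resolvents and averages them along geodesics. For instance, Izuchukwu, Aremu, Mebawondu and Mewomo [9] studied

$$\begin{cases}y_n=\beta_0x_n\oplus\beta_1J^{f_1}_{\lambda_n}x_n\oplus\dots\oplus\beta_NJ^{f_N}_{\lambda_n}x_n,\\ x_{n+1}=\alpha_ng(x_n)\oplus b_nx_n\oplus\gamma_nTy_n,\end{cases}\tag{1.2}$$

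where $T$ is nonexpansive and $g$ is a contraction. They obtained strong convergence under the assumption, usual in this subject, that all the problems have a common solution.

In Hilbert spaces, convergence does not depend on that assumption. The iterates of any composition or convex combination of resolvents converge weakly as soon as the combined mapping has a fixed point (see [7]). For Hadamard spaces, the closest results known to us are the following; see also [4, 11].

**Theorem 1.1.** *Let $J_1,J_2$ be firmly nonexpansive self-mappings of a Hadamard space.*

(i) (Ariza-Ruiz, López-Acedo and Nicolae [1]) *If $J_2J_1$ has a fixed point, its iterates Δ-converge to one.*

(ii) (Sipoş [18]) *The same holds for $(1-t)J_1\oplus tJ_2$, where $0<t<1$.*

(iii) (Lytchak and Petrunin [14]) *The corresponding statement is false for compositions of three metric projections.*

So some schemes survive the passage from Hilbert to Hadamard spaces and others do not. We find the dividing line for networks of these operations with any number of variables, any finite memory and any reuse of intermediate values.

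A scheme is drawn as a directed graph whose arcs carry time delays. In Hilbert spaces, or when there is a common solution, convergence amounts to an aperiodicity condition on the cycles of this graph (Corollary 3.9). Our main result, Theorem 3.8, says that in Hadamard spaces *only the cycles that two nodes can cut off from the operators count*. The resulting condition is sufficient for all weights. It is necessary for all weights satisfying an explicit generic condition, when the operators may be chosen independently.

For example, let $N\ge3$ agents on a ring use private resolvents and delayed information:

$$x_i(n)=J_i\big((1-t_i)\,x_i(n-k_i)\oplus t_i\,x_{i-1}(n-l_i)\big),\qquad i\in\mathbb Z/N,\tag{1.3}$$

where $k_i,l_i\ge1$ and $0<t_i<1$. Given a stationary state, convergence is guaranteed in Hilbert spaces exactly when $\gcd(k_1,\dots,k_N,\sum_i l_i)=1$. It is guaranteed in Hadamard spaces exactly when $\gcd(k_1,\dots,k_N)=1$.

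Sufficiency rests on a unique continuation property of flat strips along a geodesic. For necessity, we draw the graph in the hyperbolic plane using the rubber band method of Linial, Lovász and Wigderson [13]. We then build a nonpositively curved disc bundle with prescribed holonomy over the drawing. The idea of making projections return a convex set to itself by a nontrivial isometry comes from [14].

## 2. Preliminaries

### 2.1. Geometry of Hadamard spaces

We write $[x,y]_t=(1-t)x\oplus ty$ for the point of the geodesic segment $[x,y]$ at distance $t\,d(x,y)$ from $x$. A Hadamard space is a complete geodesic space in which

$$d^2(z,[x,y]_t)\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y).\tag{2.1}$$

In such a space, local geodesics are geodesics, the metric and the distance to a closed convex set $K$ are convex functions, and the projection $P_K$ is nonexpansive. Finite weighted $\ell^2$-products and ultrapowers of Hadamard spaces are Hadamard spaces. See [3, 6] for these facts.

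The quasilinearization of Berg and Nikolaev [5] is

$$\langle\overrightarrow{px},\overrightarrow{qy}\rangle=\tfrac12\big(d^2(p,y)+d^2(x,q)-d^2(p,q)-d^2(x,y)\big).$$

It is additive under concatenation of vectors and is at most $d(p,x)d(q,y)$. Put

$$D(p,x;q,y)=d^2(p,x)+d^2(q,y)-2\langle\overrightarrow{px},\overrightarrow{qy}\rangle .$$

Then

$$D(p,x;q,y)=D(p,q;x,y),\qquad D(p,x;q,y)\ge\big(d(p,x)-d(q,y)\big)^2.\tag{2.2}$$

Applying (2.1) in each variable gives

$$d^2([p,q]_t,[x,y]_t)\le(1-t)d^2(p,x)+t\,d^2(q,y)-t(1-t)D(p,x;q,y).\tag{2.3}$$

We call two vectors *parallel*, and write $\overrightarrow{px}\parallel\overrightarrow{qy}$, if $D(p,x;q,y)=0$. In a Hilbert space this means $x-p=y-q$. In general the relation is not transitive.

### 2.2. The notion of Δ-convergence

The asymptotic center of a bounded sequence $\{y_n\}$ is the unique minimizer of $\limsup_n d(\cdot,y_n)$. The sequence Δ-converges to $y$ if $y$ is the asymptotic center of each of its subsequences. We denote the fixed point set of a mapping $\Phi$ by $F(\Phi)$.

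**Lemma 2.1** (see [3, 8]). *Let $\Phi$ be a nonexpansive self-mapping of a Hadamard space. Then $F(\Phi)$ is closed and convex, and the following hold.*

(i) *If $\{y_n\}$ is a bounded sequence in a closed convex set $K$ and $d(y_n,\Phi y_n)\to0$, then its asymptotic center lies in $K\cap F(\Phi)$.*

(ii) *If $F(\Phi)\neq\emptyset$ and $d(\Phi^ny,\Phi^{n+1}y)\to0$, then $\{\Phi^ny\}$ Δ-converges to a fixed point.*

**Lemma 2.2** (Xu [21]). *Let $a_n\ge0$ and $a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\sigma_n\le0$. Then $a_n\to0$.*

### 2.3. Resolvent operators

A mapping $J$ is *firmly nonexpansive* if $d^2(Jx,Jy)\le\langle\overrightarrow{xy},\overrightarrow{JxJy}\rangle$ for all $x,y$. Equivalently,

$$d^2(Jx,Jy)+D(x,y;Jx,Jy)\le d^2(x,y).\tag{2.4}$$

Let $f$ be monotone, that is, $f(x,y)+f(y,x)\le0$. Its resolvent $J^f_\lambda x$ is the point $z\in C$ with $\lambda f(z,y)\ge\langle\overrightarrow{zx},\overrightarrow{zy}\rangle$ for all $y\in C$. We consider only resolvents defined on the whole space; see [12, Theorem 5.2] for sufficient conditions. They are firmly nonexpansive, and their fixed points are the solutions of (1.1) [9, 10, 12]. The choice $f=0$ gives $P_C$, and $f(x,y)=h(y)-h(x)$ gives the proximal mapping of a convex lower semicontinuous function $h$.

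### 2.4. Schemes

**Definition 2.3.** A *scheme* $\mathcal S$ is a finite strongly connected directed graph on a node set $V$, with loops and multiple arcs allowed, having the following structure.

- Each arc $e$ goes from a node $e^-$ to a node $e^+$ and has an integer *delay* $k_e\ge0$. We call $e^-$ a *parent* of $e^+$. Every directed cycle has positive total delay.
- Each node is a *resolvent node*, a *nonexpansive node* or an *averaging node*. Nodes of the first two kinds are *operator nodes*. They form a nonempty set $O$.
- Exactly one arc enters each operator node, and exactly two enter each averaging node.

*Weights* are numbers $t_e>0$ whose sum over the arcs entering any node is $1$. *Operators* on a Hadamard space $X$ are nonexpansive mappings $T_v:X\to X$, $v\in O$, which are firmly nonexpansive at the resolvent nodes. A *run* is a family of sequences $x_v(n)$ such that

$$x_v(n)=\begin{cases}T_v\,x_{e^-}(n-k_e),& v\in O,\\ t_e\,x_{e^-}(n-k_e)\oplus t_{e'}\,x_{e'^-}(n-k_{e'}),& v\notin O,\end{cases}\tag{2.5}$$

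where $e,e'$ are the arcs entering $v$. A run is *two-sided* if it is defined for all $n\in\mathbb Z$, and *stationary* if it does not depend on $n$. Longer convex combinations are formed by using several averaging nodes.

Let $K_v$ be the largest delay of an arc leaving $v$. The *state* at time $n$ is the tuple $(x_v(n-j))_{v\in V,\,0\le j<K_v}$. The arcs of delay zero form an acyclic graph, so each state determines the next. This defines a mapping $\Phi:Y\to Y$ on a finite power $Y$ of $X$. Its fixed points correspond to the stationary runs.

By the Perron–Frobenius theorem there are numbers $\pi_v>0$ with $\pi_v=\sum_{e^-=v}t_e\pi_{e^+}$. We make $Y$ a Hadamard space by setting

$$d^2(y,y')=\sum_e t_e\pi_{e^+}\sum_{0\le j<k_e}d^2(y_{e^-,j},y'_{e^-,j}).\tag{2.6}$$

**Definition 2.4.** An arc is *rigid* unless it enters a nonexpansive node. A *rigid cycle* is a simple cycle of rigid arcs, which may be traversed in either direction. Loops, and pairs of distinct arcs joining the same two nodes, are included. Its *delay* is $\sum\pm k_e$, with the plus sign for arcs traversed forwards.

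A set $B\subset V$ *screens* a set $U\subset V$ if every directed path from $O$ to $U$, including paths of length zero, contains a node of $B$. A rigid cycle is *screened* if its node set is screened by a set of at most two nodes. Put

$$\nu(\mathcal S)=\gcd\{\text{delays of rigid cycles}\},\qquad \nu_2(\mathcal S)=\gcd\{\text{delays of screened rigid cycles}\},$$

with $\gcd\emptyset=0$. Neither number depends on the weights.

We often use the following *maximum principle*. If $M_v\le\sum_{e^+=v}t_eM_{e^-}$ at a node where $M$ is maximal, then $M$ is also maximal at the parents of $v$. In particular, there is a unique $h:V\to\mathbb R^O$ that maps the operator nodes to the corresponding unit vectors and satisfies $h(v)=\sum_{e^+=v}t_eh(e^-)$ at averaging nodes. The vector $h(v)$ is the distribution of the first operator node met by the random walk that starts at $v$ and follows arcs backwards with probabilities $t_e$.

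**Definition 2.5.** The weights are *nondegenerate* if, for $j=1,2$, every $U\subset V$ with $\dim\operatorname{span}h(U)=j$ is screened by a set of at most $j$ nodes.

## 3. Main results

The first lemma is a form of the equality case of the Cauchy–Schwarz inequality, studied by Berg and Nikolaev. We prove what we need.

**Lemma 3.1.** *Let $\overrightarrow{px}\parallel\overrightarrow{qy}$, and put $\Sigma(r,s)=[[p,q]_r,[x,y]_r]_s$ for $r,s\in[0,1]$. Then:*

(i) *$d(p,x)=d(q,y)$ and $d(p,q)=d(x,y)$. In particular, $p=q$ implies $x=y$.*

(ii) *For fixed $s$, the vectors from $\Sigma(r,0)$ to $\Sigma(r,s)$, $r\in[0,1]$, are pairwise parallel.*

(iii) *$\Sigma(r,s)=[[p,x]_s,[q,y]_s]_r$.*

(iv) *$\Sigma(r,1-r)=[x,q]_r$.*

*Proof.* Part (i) follows from (2.2).

Cut $[p,x]$ and $[q,y]$ into pieces in the same proportions, and expand $\langle\overrightarrow{px},\overrightarrow{qy}\rangle=d(p,x)d(q,y)$ by additivity. Each term is at most the product of the lengths of its two pieces, and these products add up to $d(p,x)d(q,y)$. So equality holds in each term, and corresponding pieces are parallel. By (2.2), this also applies to $\overrightarrow{pq}\parallel\overrightarrow{xy}$, which gives (ii) for $s=1$. Cutting again gives (ii) for all $s$. With (i), we obtain

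$$d(\Sigma(r,0),\Sigma(r,1))=d(p,x),\qquad d([p,x]_s,[q,y]_s)=d(p,q).\tag{3.1}$$

By (i) and $D=0$, the points $p,x,q,y$ have the same six distances as the corners of a Euclidean parallelogram, possibly degenerate. Let $\bar\Sigma$ be its affine parametrization. Inequality (2.1) is an equality in the plane. Applying it twice and using (3.1), we see that $z=\Sigma(r,s)$ is no farther from any corner than $\bar\Sigma(r,s)$ is from the corresponding Euclidean corner. A third application gives

$$d(z,[p,x]_s)\le r\,d(p,q),\qquad d(z,[q,y]_s)\le(1-r)\,d(p,q).$$

Together with (3.1), this proves (iii). If $s=1-r$, then $\bar\Sigma(r,s)$ lies on a diagonal, so $d(z,x)\le r\,d(x,q)$ and $d(z,q)\le(1-r)d(x,q)$. This proves (iv). ∎

Fix a nonconstant geodesic $\gamma:[0,1]\to X$. A *strip* over $I=[r_0,r_1]\subset[0,1]$, $r_0<r_1$, is a sequence $\Sigma=(\Sigma_n)_{n\in\mathbb Z}$ of mappings $I\times[0,1]\to X$ of the following kind. After an affine reparametrization of $I$, each $\Sigma_n$ is the mapping of Lemma 3.1 for two parallel vectors starting at $\gamma(r_0)$ and $\gamma(r_1)$.

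Two strips $\Sigma,\Sigma'$ *agree at* $r$ if there is $\varepsilon>0$ such that $\Sigma_n(r,s)=\Sigma_n'(r,s)$ for all $n$ and all $s\le\varepsilon$.

**Lemma 3.2.** *Let $\Sigma^0,\dots,\Sigma^m$ be strips. Suppose that consecutive strips agree at some point and that their intervals have a common interior point. Then any two of the strips agree at every common interior point of their intervals.*

*Proof.* First let $m=1$. Suppose that the strips agree at $r^*$ up to height $\varepsilon$, and let $r\ne r^*$ be interior to both intervals. Choose $r'$ in both intervals so that $r$ lies strictly between $r^*$ and $r'$.

Restrict $\Sigma_n^0$ and $\Sigma_n^1$ to the rectangle between $r^*$ and $r'$ of height $\varepsilon$. By Lemma 3.1(ii) and (iii), both restrictions are again mappings of the type in that lemma. They coincide at the corners $(r^*,\varepsilon)$ and $(r',0)$, hence along the diagonal by (iv). Over $r$, the diagonal has height $\varepsilon(r'-r)/(r'-r^*)>0$, independently of $n$. By uniqueness of geodesics, the strips agree at $r$.

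Now assume the assertion for $\Sigma^0,\dots,\Sigma^{m-1}$, and let $I_j$ be the open interval of $\Sigma^j$. The union $U=\bigcup_{j<m}I_j$ is an interval. Consider the set of $r\in U\cap I_m$ at which $\Sigma^m$ agrees with one, and hence with every, $\Sigma^j$ such that $j<m$ and $r\in I_j$. By the first case, this set contains $I_{m-1}\cap I_m$, and it contains either all or none of each $I_j\cap I_m$. It is therefore nonempty, open and closed in the interval $U\cap I_m$, so it is the whole interval. ∎

**Lemma 3.3.** *Let $a,b\in V$, possibly equal, and let $L(a,b)$ be the set of nodes screened by $\{a,b\}$.*

(i) *Every node of $L(a,b)\setminus\{a,b\}$ is an averaging node with its parents in $L(a,b)$. It is reached from $a$ or $b$ by a directed path whose later nodes all lie in $L(a,b)\setminus\{a,b\}$.*

(ii) *If points $p_v\in X$ satisfy $p_v=t_ep_{e^-}\oplus t_{e'}p_{e'^-}$ at every averaging node, then $p_v\in[p_a,p_b]$ for all $v\in L(a,b)$.*

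*Proof.* An operator node is screened only by sets that contain it. If a parent of $v\notin\{a,b\}$ can be reached from $O$ without meeting $\{a,b\}$, then so can $v$. This proves the first assertion of (i). For the second, follow a directed path from $a$ to $v$ backwards until it meets $\{a,b\}$. For (ii), apply the maximum principle on $L(a,b)$, along such a path, to the distance from $p_v$ to $[p_a,p_b]$. ∎

For two runs $x,y$, put $\delta_v(n)=d^2(x_v(n),y_v(n))$. Two two-sided runs are *parallel* if $\delta_{e^+}(n)=\delta_{e^-}(n-k_e)$ for every arc $e$ and every $n$.

**Lemma 3.4.** (i) *The mapping $\Phi$ is nonexpansive. Two two-sided runs whose states stay at constant distance are parallel.*

(ii) *Let $x,y$ be parallel runs, and put $\xi_v(n)=\overrightarrow{x_v(n)y_v(n)}$. Then $\xi_{e^+}(n)\parallel\xi_{e^-}(n-k_e)$ for every rigid arc, and the two input vectors of each averaging node are parallel. Moreover, $[x_v(n),y_v(n)]_s$ is a run for each $s\in[0,1]$.*

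(iii) *If a bounded two-sided run has period $k$ at one node, then it has period $k$ at every node.*

*Proof.* (i) Let $E(n)$ be the squared distance between the states of two runs at time $n$. By (2.6) and the choice of $\pi$,

$$E(n-1)-E(n)=\sum_v\pi_v\Big(\sum_{e^+=v}t_e\delta_{e^-}(n-k_e)-\delta_v(n)\Big).$$

Every bracket is nonnegative, by nonexpansiveness or by (2.3). If $E$ is constant, every bracket vanishes. At an averaging node, (2.3) then gives $D=0$, so the two input distances are equal, and they equal the output distance.

(ii) At resolvent nodes, parallelism follows from (2.4). At averaging nodes, it follows from (2.3) and Lemma 3.1(ii). A nonexpansive mapping that preserves the distance between two points maps the segment between them isometrically onto a segment. This and Lemma 3.1(iii) show that the interpolated sequences satisfy (2.5).

(iii) The numbers $M_v=\sup_nd(x_v(n),x_v(n+k))$ satisfy $M_v\le\sum_{e^+=v}t_eM_{e^-}$ at every node. By the maximum principle and strong connectivity, they are all equal. ∎

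The next lemma is the core of the convergence proof.

**Lemma 3.5.** *Let $\nu_2(\mathcal S)=1$. Suppose that a bounded two-sided run $x$ is parallel to each of its time shifts and to a stationary run $p$. Then $x$ is stationary.*

*Proof.* Suppose not. By Lemma 3.4(ii), $x^s_v(n)=[p_v,x_v(n)]_s$ is a run. There is a largest $s^*<1$ for which $x^{s^*}$ is stationary, and $x^{s^*}$ is parallel to $x$. Replacing $p$ by $x^{s^*}$, we may assume that no $x^s$ with $s>0$ is stationary.

We show that if a screened rigid cycle has delay $k$, then $x^s$ has period $k$ for all small $s>0$. There are finitely many such cycles and their delays have greatest common divisor one, so this gives a contradiction. By Lemma 3.4(iii), it suffices to find the period at one node.

Let the cycle visit $v_0,\dots,v_m=v_0$, all in $L=L(a,b)$. Let $n_j$ be the signed delay of its first $j$ steps, so $n_0=0$ and $n_m=k$. Let $\xi_j(n)$ be the vector from $p_{v_j}$ to $x_{v_j}(n+n_j)$. By Lemma 3.4(ii),

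$$\xi_{j-1}(n)\parallel\xi_j(n)\qquad(n\in\mathbb Z).$$

By Lemma 3.3, all the points $p_{v_j}$ lie on $[p_a,p_b]$. Call step $j$ *short* if $p_{v_{j-1}}=p_{v_j}$, and *long* otherwise. A short step has $\xi_{j-1}=\xi_j$, by Lemma 3.1(i). Call $v\in L$ *interior* if $p_v\notin\{p_a,p_b\}$.

*Case 1: the cycle has an interior node.* We may assume that $v_0$ is interior. We use strips along $[p_a,p_b]$.

Each interior $v_j$ has a *central strip*, meaning a strip that contains $\xi_j$ as the section over an interior point of its interval. To find one, follow the path of Lemma 3.3(i) backwards from $v_j$ for as long as the value of $p$ stays the same, and let $w$ be the last node reached. By Lemmas 3.4(ii) and 3.1(i), $x_{v_j}$ is a time shift of $x_w$. The node $w$ is an averaging node whose parents are located on $[p_a,p_b]$, and not both at $p_w$. So $p_w$ lies strictly between them. The two input vectors of $w$, suitably shifted in time, span a central strip.

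Go round the cycle and list, in order, a central strip for each interior $v_j$ and the strip spanned by $\xi_{j-1},\xi_j$ for each long step. Consecutive strips in the list have a section $\xi_j$ in common. Their intervals also have a common interior point. Indeed, either one of the two strips is central, or both intervals contain the same endpoint of $[0,1]$.

By Lemma 3.2, the central strips of $\xi_0$ and $\xi_m$ agree over $p_{v_0}$. Thus $x^s_{v_0}(n)=x^s_{v_0}(n+k)$ for all $n$, once $s$ is small.

*Case 2: the cycle has no interior node.* If every step is short, then $x_{v_0}(n)=x_{v_0}(n+k)$ and we are done.

Otherwise, consider the arc of a long step. Its head is located at an endpoint of $[p_a,p_b]$. An averaging node located there, with both parents in $L$, has both parents located at the same endpoint. Hence the head of the arc is $a$ or $b$, and no other arc from $L$ enters it. So there are at most two long steps. Their number is even, so there are exactly two.

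Put $y(n)=x_{v_0}(n)$ and $z(n)=x_{v_j}(n+n_j)$, where $v_j$ lies between the two long steps. Since $x$ is parallel to its shift by $k$, and short steps give equalities,

$$\overrightarrow{y(n)y(n+k)}\ \parallel\ \overrightarrow{z(n)z(n+k)}\ \parallel\ \overrightarrow{y(n+k)y(n+2k)}.$$

The three vectors have the same length $c$, which is unchanged when $n$ is replaced by $n+k$. By additivity,

$$2c^2=\big\langle\overrightarrow{y(n)y(n+2k)},\overrightarrow{z(n)z(n+k)}\big\rangle\le c\,d(y(n),y(n+2k)).$$

If $c>0$, the polygon $y(n),y(n+k),y(n+2k),\dots$ is therefore a local geodesic, hence a geodesic ray. This contradicts boundedness. So $c=0$ for every $n$, as required. ∎

The next two lemmas prepare the converse. Part (i) of the first is the argument of [13].

**Lemma 3.6.** (i) *The degenerate weights lie in the zero set of a nonzero polynomial, with one variable for each averaging node.*

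(ii) *For nondegenerate weights there are points $z_v$ in the hyperbolic plane $\mathbb H^2$ with the following properties. At averaging nodes, $z_v=t_ez_{e^-}\oplus t_{e'}z_{e'^-}$. The nodes located at any one point are screened by one node. The nodes located on any one complete geodesic are screened by at most two nodes.*

*Proof.* (i) If $U$ is not screened by $j$ nodes, Menger's theorem gives $j+1$ disjoint directed paths from $O$ to $U$, each meeting $O$ only at its first node. Let the weights on these paths tend to $1$. The vectors $h$ at their last nodes then tend to distinct unit vectors. So the Gram determinant of these vectors is a rational function of the weights that does not vanish identically. For $j=1,2$ there are finitely many such determinants, and the weights are nondegenerate whenever none of them vanishes.

(ii) The coordinates of each $h(v)$ sum to $1$. A generic linear mapping $\mathbb R^O\to\mathbb R^2$ therefore sends distinct vectors $h(v)$ to distinct points $q_v$, and linearly independent triples to noncollinear triples.

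Use the Klein model of curvature $-\kappa^2$ on the disc of radius $1/\kappa$. Its geodesics are straight, and its metric tends locally uniformly to the Euclidean metric as $\kappa\to0$. Fix $z_v=q_v$ for $v\in O$. By Brouwer's theorem, the hyperbolic averaging equations have a solution in the convex hull of these points. As $\kappa\to0$, such solutions tend to the unique Euclidean solution $(q_v)$.

For small $\kappa$, distinct points thus remain distinct and noncollinear triples remain noncollinear. Definition 2.5 now gives the screening properties. Finally, rescale the metric to curvature $-1$. ∎

**Lemma 3.7.** *Let $\Gamma$ be a finite union of complete geodesics in $(\mathbb H^2,G_0)$. Let $A$ be a smooth compactly supported real $1$-form with $\operatorname{supp}dA\cap\Gamma=\emptyset$. For some $\varepsilon>0$, the manifold*

$$M=\mathbb H^2\times\{\zeta\in\mathbb C:|\zeta|<3\varepsilon\}$$

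*has a smooth Hadamard metric, invariant under rotations of $\zeta$, with the following property. For each of the geodesics $\ell$ of $\Gamma$, parametrized by arc length, the mapping*

$$(r,\zeta)\mapsto\Big(\ell(r),\ \zeta\exp\Big(-i\int_{\ell(0)}^{\ell(r)}A\Big)\Big)\tag{3.2}$$

*embeds the Euclidean cylinder $\mathbb R\times\{|\zeta|\le\varepsilon\}$ isometrically. Here the integral is taken along $\ell$.*

*Proof.* Choose a smooth compactly supported $\rho_0\ge0$ that vanishes near $\Gamma$ and equals $1$ near $\operatorname{supp}dA$. For a constant $\Lambda>0$, fixed below, put $\rho=\Lambda\rho_0$ and

$$u(z,\zeta)=\rho(z)^2|\zeta|^2,\qquad G=e^{2u}G_0+|d\zeta+i\zeta A|^2 .$$

We first show that $G$ has nonpositive curvature for small $|\zeta|$.

The fibres $\{z\}\times\mathbb C$ are flat. Transport along the orthogonal distribution $d\zeta=-i\zeta A$ acts on them by rotations, so they are totally geodesic. Take an orthonormal frame with $e_1,e_2$ horizontal and $e_3,e_4$ vertical, and write $e_{jk}=e_j\wedge e_k$. Let $Q$ be the symmetric curvature form on bivectors, with $Q(\sigma)=Q(\sigma,\sigma)$ equal to the sectional curvature for unit decomposable $\sigma$.

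Write a decomposable bivector as $\sigma=\alpha e_{12}+\mu+\beta e_{34}$, where $\mu$ is its mixed part. The Plücker relation gives $2|\alpha\beta|\le|\mu|^2$. Since the fibres are flat and totally geodesic, $Q(e_{34})=Q(e_{34},\mu)=0$. Hence

$$Q(\sigma)\le\alpha^2Q(e_{12})+2\alpha Q(e_{12},\mu)+Q(\mu)+|Q(e_{12},e_{34})|\,|\mu|^2.\tag{3.3}$$

*Points over $\operatorname{supp}dA$.* The section $\zeta=0$ is the fixed set of the isometry $\zeta\mapsto-\zeta$, so it is a totally geodesic copy of $\mathbb H^2$. Along it, $Q(e_{12})=-1$ and $Q(e_{12},\mu)=0$.

Near the points considered, $G$ differs from the metric with $\Lambda=0$ by $2\Lambda^2|\zeta|^2G_0+O(|\zeta|^4)$. This difference and its first derivatives vanish at $\zeta=0$. By the coordinate formula for curvature, its only effect on $Q$ at $\zeta=0$ is to subtract $2\Lambda^2|\mu|^2$ from $Q(\mu)$.

By compactness, we can therefore fix $\Lambda$ so that the right side of (3.3) is at most $-\alpha^2-|\mu|^2$ on $\operatorname{supp}dA\times\{0\}$. As a quadratic form in $(\alpha,\mu)$, it remains negative definite for uniformly small $|\zeta|$.

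*All other points.* Locally $A=d\vartheta$, and the coordinate $e^{i\vartheta}\zeta$ turns $G$ into $e^{2u}G_0+|d\zeta|^2$. Let $Z,Z'$ be coordinate fields on $\mathbb H^2$, and let $\partial_a,\partial_b$ be Cartesian fields on $\mathbb C$, with $u_a=\partial_au$. Then $\nabla_Z\partial_a=u_aZ$ and $\nabla_{\partial_a}\partial_b=0$, so

$$R(Z,\partial_a)\partial_b=-(u_{ab}+u_au_b)Z,\qquad R(Z,Z')\partial_a=(Zu_a)Z'-(Z'u_a)Z .$$

Since $u_a=2\rho^2\zeta_a$, there is a constant $c$, depending only on $\rho$, such that

$$Q(\mu)\le-2\rho^2|\mu|^2,\qquad |Q(e_{12},\mu)|\le c\rho|\zeta||\mu|,\qquad Q(e_{12},e_{34})=0 .$$

The Gauss equation gives $Q(e_{12})=e^{-2u}(-1-\Delta_zu)-|\nabla_\zeta u|^2$, which is at most $-\frac12$ for uniformly small $|\zeta|$. If also $c|\zeta|\le1$, then

$$Q(\sigma)\le-\tfrac12\alpha^2+2|\alpha|\rho|\mu|-2\rho^2|\mu|^2\le0 .$$

Thus $G$ has nonpositive curvature on $\{|\zeta|<3\varepsilon\}$ for some $\varepsilon>0$.

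*Completeness.* In polar coordinates $\zeta=se^{i\theta}$,

$$G=ds^2+e^{2\rho^2s^2}G_0+s^2(d\theta+A)^2 .$$

Hence $\operatorname{Hess}s=\frac12\partial_sG\ge0$. Choose a smooth convex nondecreasing function $\chi$ on $[0,3\varepsilon)$ that vanishes on $[0,2\varepsilon]$ and has $\int e^{\chi}=\infty$. Then $\varphi=\chi(s)$ is smooth and convex. For $G$-orthonormal $Z,Z'$, the sectional curvature of $e^{2\varphi}G$ is $e^{-2\varphi}$ times

$$Q(Z\wedge Z')-\operatorname{Hess}\varphi(Z,Z)-\operatorname{Hess}\varphi(Z',Z')+(Z\varphi)^2+(Z'\varphi)^2-|\nabla\varphi|^2,$$

which is nonpositive. The metric $e^{2\varphi}G$ dominates $G_0+e^{2\chi}ds^2$, so bounded sets are relatively compact in $M$. As $M$ is simply connected, this is a Hadamard metric.

Near $\ell\times\{|\zeta|\le\varepsilon\}$ we have $\rho=\varphi=0$ and $dA=0$. In the local coordinate $e^{i\vartheta}\zeta$, the metric there is that of $\mathbb H^2\times\mathbb C$. So (3.2) maps straight segments to geodesics of the same length, and geodesics of $M$ are minimizing. ∎

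We can now prove the main theorem.

**Theorem 3.8.** *Let $\mathcal S$ be a scheme.*

(a) *Suppose that $\nu_2(\mathcal S)=1$. Take any weights, any Hadamard space and any operators such that $F(\Phi)\ne\emptyset$. Then $d(\Phi^ny,\Phi^{n+1}y)\to0$ uniformly on bounded subsets of $Y$, and each sequence $\{\Phi^ny\}$ Δ-converges to a fixed point.*

*Moreover, let $g:Y\to Y$ be a contraction, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then every sequence*

$$y_{n+1}=\alpha_ng(y_n)\oplus(1-\alpha_n)\Phi y_n\tag{3.4}$$

*converges strongly to the unique point $\bar z$ with $\bar z=P_{F(\Phi)}g(\bar z)$.*

(b) *Suppose that $\nu_2(\mathcal S)\ne1$ and that the weights are nondegenerate. Then there are a smooth four-dimensional Hadamard manifold and operators on it for which $\Phi$ has both a fixed point and a periodic point that is not fixed. The operators at the resolvent nodes are projections onto compact convex sets. For these operators, (3.4) also fails to converge for some $y_0$ and some $g,\{\alpha_n\}$ as in* (a).

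*In particular, the conclusions of* (a) *hold for all weights, spaces and operators with $F(\Phi)\neq\emptyset$ if and only if $\nu_2(\mathcal S)=1$.*

*Proof.* Steps 1 and 2 prove (a), and Steps 3 to 5 prove (b). The last assertion then follows from Lemma 3.6(i).

**Step 1: uniform asymptotic regularity.** Fix $p\in F(\Phi)$, and suppose that the assertion fails on a bounded set $B$. Since $d(\Phi^ny,\Phi^{n+1}y)$ is nonincreasing in $n$, there are $\eta>0$ and points $y^j\in B$ with

$$d(\Phi^ny^j,\Phi^{n+1}y^j)\ge\eta\qquad(0\le n\le2j^2).\tag{3.5}$$

Put

$$\Psi_j(n)=d^2(\Phi^ny^j,p)+\sum_{k\ge1}2^{-k}d^2(\Phi^ny^j,\Phi^{n+k}y^j).$$

Each summand is nonincreasing in $n$, and $\Psi_j\le c$ for a constant $c$ independent of $j$. Hence there is $n_j\in[j,2j^2-j]$ with $\Psi_j(n_j-j)-\Psi_j(n_j+j)\le c/j$.

Let $x^j$ be the run starting from $y^j$. These runs are uniformly bounded. Pass to an ultrapower $X_\omega$ along a nonprincipal ultrafilter. The operators extend to $X_\omega$, and nonexpansiveness, (2.4) and convex combinations pass to the limit. So the classes

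$$x_v(n)=\big(x_v^j(n_j+n)\big)_j\in X_\omega$$

form a bounded two-sided run. By the choice of $n_j$, its states stay at constant distance from $p$, and from the states of each of its shifts. By Lemmas 3.4(i) and 3.5, $x$ is stationary. This contradicts (3.5). The Δ-convergence now follows from Lemma 2.1(ii).

**Step 2: the viscosity iteration.** Given Step 1, we follow standard arguments of Saejung [17] and Suzuki [19]. The point $\bar z$ exists and is unique by the contraction principle. Put $w=g(\bar z)$ and define

$$z_0=y_0,\qquad z_{n+1}=\alpha_nw\oplus(1-\alpha_n)\Phi z_n .$$

Then $d(z_n,\bar z)\le\max\{d(z_0,\bar z),d(w,\bar z)\}$, and so $d(z_{n+1},\Phi z_n)\to0$. For each fixed $k$ it follows that $d(z_{n+k},\Phi^kz_n)\to0$. Hence

$$\limsup_nd(z_n,\Phi z_n)\le\sup_nd(\Phi^kz_n,\Phi^{k+1}z_n),$$

and Step 1 gives $d(z_n,\Phi z_n)\to0$.

A closed ball about $w$ of radius less than $d(w,\bar z)$ contains no fixed point. By Lemma 2.1(i), it contains no subsequence of $\{z_n\}$. Thus $\liminf_n d(w,\Phi z_n)\ge d(w,\bar z)$. By (2.1),

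$$d^2(z_{n+1},\bar z)\le(1-\alpha_n)d^2(z_n,\bar z)+\alpha_n\big[d^2(w,\bar z)-(1-\alpha_n)d^2(w,\Phi z_n)\big].$$

Lemma 2.2 gives $z_n\to\bar z$. If $\tau<1$ is the contraction coefficient of $g$, then

$$d(y_{n+1},z_{n+1})\le\big(1-(1-\tau)\alpha_n\big)d(y_n,z_n)+\alpha_n\tau\,d(z_n,\bar z).$$

Applying Lemma 2.2 again, we obtain $y_n\to\bar z$.

**Step 3: a form with prescribed integrals.** Now let $\nu_2(\mathcal S)\neq1$. Choose an integer $m\ge2$ that divides the delay of every screened rigid cycle. Take the points $z_v$ of Lemma 3.6(ii). Let $\Gamma$ consist of the complete geodesics through pairs of distinct points $z_v$. If all these points coincide, let $\Gamma$ be one geodesic through them.

We construct angles $\theta_v$ and a form $A$ as in Lemma 3.7 such that

$$\theta_{e^+}-\theta_{e^-}+\frac{2\pi k_e}{m}+\int_{z_{e^-}}^{z_{e^+}}A\equiv0\pmod{2\pi}\quad\text{for every rigid arc }e.\tag{3.6}$$

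Integrals are taken along geodesic segments. We use the fact that a function on arcs with values in $\mathbb R/2\pi\mathbb Z$ is a difference of node potentials if its signed sum round every cycle is zero.

Let $V_q$ be the set of nodes located at one of the points $q=z_v$. It is screened by a single node $a$, so Lemma 3.3(ii) gives $V_q=L(a,a)$. By Lemma 3.3(i), $V_q$ is connected by rigid arcs. Its rigid cycles are screened, so their delays are multiples of $m$. We can therefore choose the angles $\theta_v$, separately on each $V_q$, so that

$$b_e:=\theta_{e^+}-\theta_{e^-}+2\pi k_e/m\in\mathbb R/2\pi\mathbb Z$$

vanishes on every rigid arc with $z_{e^-}=z_{e^+}$.

Next let $\ell$ be one of the geodesics of $\Gamma$. The nodes located on $\ell$ are screened by at most two nodes. So $b$ has zero sum round their rigid cycles, and there is a function $\psi_\ell$ on these nodes with $b_e=\psi_\ell(e^-)-\psi_\ell(e^+)$ on the rigid arcs joining them. This function is constant on each $V_q$, so we may regard it as a function of the points $q$.

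For each pair of consecutive such points $q,q'$ on $\ell$, choose a small disc that meets $\Gamma$ only in a piece of the open segment between them. In that disc, take coordinates $(s_1,s_2)$ in which $\ell$ is $\{s_2=0\}$. Take a form $\chi_1(s_1)\chi_2(s_2)\,ds_1$ supported in the disc, with $\chi_2=1$ near $0$, whose integral from $q$ to $q'$ is congruent to $\psi_\ell(q')-\psi_\ell(q)$. The sum $A$ of all these forms is closed near $\Gamma$ and satisfies (3.6).

**Step 4: a periodic run.** Let $M$ and $\varepsilon$ be given by Lemma 3.7. Put

$$C_v=\{z_v\}\times\{|\zeta|\le\varepsilon\},\qquad p_v=(z_v,0),\qquad x_v(n)=\big(z_v,\ \varepsilon e^{i(\theta_v+2\pi n/m)}\big).$$

Any two of the discs $C_v$ are cross-sections of one cylinder (3.2). They are therefore compact and convex, and

$$P_{C_{e^+}}(z_{e^-},\zeta)=\Big(z_{e^+},\ \zeta\exp\Big(-i\int_{z_{e^-}}^{z_{e^+}}A\Big)\Big)\qquad(|\zeta|\le\varepsilon).$$

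By (3.6), this projection sends $x_{e^-}(n-k_e)$ to $x_{e^+}(n)$ whenever $e$ is rigid.

At a resolvent node, take $T_v=P_{C_v}$. At a nonexpansive node, follow $P_{C_v}$ by the rotation of $\zeta$ through the angle on the left of (3.6), evaluated on the arc entering $v$. Then $x$ satisfies (2.5) at every operator node.

At an averaging node, the two inputs and $x_v(n)$ lie in one cylinder (3.2). By (3.6), they have the same disc coordinate there. Their axial coordinates satisfy the averaging equation because the points $z_v$ do. Hence $x$ is a run. In the same way, $p$ is a stationary run. Every sequence $x_v$ has least period $m$, so the state $y_0$ of $x$ at time $0$ satisfies $\Phi^my_0=y_0\ne\Phi y_0$.

**Step 5: failure of (3.4).** We concentrate the coefficients on one residue class, as in Suzuki's example [20]. Let $g\equiv y_0$. Put $\alpha_n=1/(n+2)$ if $m$ divides $n+1$, and $\alpha_n=2^{-n}/6$ otherwise. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By convexity,

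$$d(y_{n+1},\Phi^{n+1}y_0)\le\alpha_nd(y_0,\Phi^{n+1}y_0)+d(y_n,\Phi^ny_0).$$

The first term on the right vanishes when $m$ divides $n+1$. So $d(y_n,\Phi^ny_0)$ never exceeds one third of the diameter of the periodic orbit, and $\{y_n\}$ is not a Cauchy sequence. ∎

The following corollary explains why screening plays no part in Hilbert spaces or in results that assume a common solution.

**Corollary 3.9.** *For a scheme with any given weights, the following are equivalent.*

(i) *$\nu(\mathcal S)=1$.*

(ii) *The conclusions of Theorem 3.8*(a) *hold whenever $X$ is a Hilbert space and $F(\Phi)\ne\emptyset$, and whenever $X$ is a Hadamard space in which the operators have a common fixed point.*

(iii) *In the Euclidean plane, the iterates of $\Phi$ converge whenever $F(\Phi)\ne\emptyset$.*

*Proof.* Assume (i). Steps 1 and 2 use $\nu_2$ only through Lemma 3.5, so it suffices to recover the conclusion of that lemma. An ultrapower of a Hilbert space is a Hilbert space, where parallel vectors are equal. If there is a common fixed point, take every $p_v$ equal to it, so that every step is short. In both cases a rigid cycle of delay $k$ gives $x_v(n+k)=x_v(n)$ at its nodes. By Lemma 3.4(iii), $x$ is stationary. This proves (ii), and (ii) implies (iii).

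If (i) fails, let $m\ge2$ divide the delays of all rigid cycles. Then there are angles $\theta_v$ with $b_e=0$ on every rigid arc, in the notation of Step 3. On $X=\mathbb C$, take the identity at resolvent nodes and the rotation through $b_e$ at a nonexpansive node entered by $e$. Then $0$ is a common fixed point, and $x_v(n)=e^{i(\theta_v+2\pi n/m)}$ is a nonconstant periodic run. ∎

**Corollary 3.10.** *Consider a scheme with at most two operator nodes and any given weights. Its iterates Δ-converge in every Hadamard space, whenever $F(\Phi)\ne\emptyset$, if and only if the same is true in the Euclidean plane.*

*Proof.* The set $O$ screens $V$, so $\nu_2(\mathcal S)=\nu(\mathcal S)$. Apply Theorem 3.8(a) and Corollary 3.9. ∎

This extends Theorem 1.1(i) and (ii) to arbitrary memory and arbitrarily many averaging steps. By Theorem 1.1(iii), two cannot be replaced by three.

**Remark 3.11.** The number $\nu_2(\mathcal S)$ can be computed in polynomial time. For each pair $a,b$, find $L(a,b)$ by a graph search and choose a spanning forest of its rigid arcs. Then take the greatest common divisor of the delays of all the resulting fundamental cycles.

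**Remark 3.12.** Theorem 3.8(a) allows the same operator at several nodes, whereas (b) chooses the operators independently. When $\nu_2(\mathcal S)\neq1$, the theorem makes no assertion about degenerate weights. It also gives no explicit rate of convergence.

## 4. Application to optimization problems

Two observations make the criterion easy to apply. First, a rigid cycle with at most two nodes is screened by its own nodes.

Second, suppose that the parents of each averaging node are two distinct operator nodes, and that no two averaging nodes have the same pair of parents. Then all weights are nondegenerate. Indeed, the points $h(v)$ are the vertices of a simplex and interior points of distinct edges. They are distinct, and three of them are collinear only if they lie on one edge, whose two vertices screen them.

### 4.1. Equilibrium and fixed point problems

Let

$$S_\lambda x=\beta_0x\oplus\beta_1J^{f_1}_\lambda x\oplus\dots\oplus\beta_NJ^{f_N}_\lambda x,$$

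with positive weights summing to $1$ and bracketed from the left, as in [9]. Let $T$ be nonexpansive and $0<b<1$. The scheme with $\Phi x=bx\oplus(1-b)TS_\lambda x$ has a rigid loop of delay one. Hence (3.4), which here is a constant-parameter form of (1.2), converges strongly to a fixed point of $TS_\lambda$ whenever there is one.

If $T$ is absent, the relaxation is unnecessary. In the scheme with $\Phi=S_\lambda$, the last averaging node and the node of $J^{f_N}_\lambda$ form a rigid cycle of delay one. So Theorem 3.8(a) applies for every $N$.

The limit has a meaning even without a common solution. Suppose that all the functions $f_i(y,\cdot)$ are defined on $X$ and are $L$-Lipschitz. By monotonicity and the definition of the resolvent,

$$2\lambda f_i(y,x)\le d^2(x,y)-d^2(J^{f_i}_\lambda x,y)+\lambda^2L^2 .$$

Multiply by $\beta_i$, sum, and use the convexity of $d^2(\cdot,y)$. For $x\in F(S_\lambda)$ this gives $\sum_{i\ge1}\beta_if_i(y,x)\le\lambda L^2/2$ for all $y$. Thus $x$ is an approximate solution of the dual (Minty) form of the averaged equilibrium problem.

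### 4.2. Minimization over a network

Consider (1.3), for example with $J_i$ the proximal mapping of a convex function known only to agent $i$. This is a delayed geodesic analogue of the projected consensus method of [15]. Let $w_i$ be the averaging node of agent $i$. The arcs are $w_i\to x_i$, $x_i\to w_i$ and $x_{i-1}\to w_i$, with delays $0$, $k_i$ and $l_i$ respectively.

The cycle on $\{x_i,w_i\}$ is screened and has delay $\pm k_i$. Every other cycle passes through all $N\ge3$ operator nodes, so it is not screened. Its delay is $\pm(\sum_il_i-\sum_{i\in I}k_i)$ for some set $I$ of agents. Therefore

$$\nu=\gcd\Big(k_1,\dots,k_N,\sum_il_i\Big),\qquad \nu_2=\gcd(k_1,\dots,k_N).$$

All weights are nondegenerate, so Theorem 3.8 and Corollary 3.9 prove the assertions made after (1.3).

### 4.3. Convex feasibility problem

Let $C_1,\dots,C_N$ be nonempty closed convex sets, possibly disjoint, with $N\ge3$ odd. Suppose that each agent projects an average of its two neighbours:

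$$x_i(n)=P_{C_i}w_i(n),\qquad w_i(n)=(1-t_i)\,x_{i-1}(n-1)\oplus t_i\,x_{i+1}(n-1).\tag{4.1}$$

There are rigid cycles of delays $2$ and $N$. So $\nu=1$, and (4.1) converges weakly in Hilbert spaces whenever it has a stationary state.

Every cycle contains at least two operator nodes and at least two averaging nodes. A set that screens it must contain its operator nodes, and two operator nodes screen at most one averaging node. Hence no cycle is screened, and $\nu_2=0$. For every choice of weights, (4.1) therefore oscillates for some compact convex sets in a Hadamard manifold, although it has a stationary state.

A change by a single agent restores convergence of the whole network. Let the first agent use

$$x_1(n)=P_{C_1}\big(b\,x_1(n-1)\oplus(1-b)\,w_1(n)\big),\qquad 0<b<1 .$$

This creates a screened rigid cycle of delay one. By Theorem 3.8(a), the modified scheme Δ-converges in every Hadamard space whenever it has a stationary state, and its viscosity version converges strongly.
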